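# Optimal Rates for Information Fusion via Importance Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fusion center receives $N$ weighted particles from each of several independent agents and must compute expectations under the geometric average of their densities. Consistent methods are known for this task. This article determines the best possible rate of convergence for densities on a $d$-dimensional cube that are bounded away from zero and have known Hölder smoothness $s$. Let $\sigma=s/d$. When the proposals are chosen in advance and disclosed, the minimax error is of order $N^{-(1+2\sigma)\min\{1/2,\,4\sigma/(1+4\sigma)\}}$. Thus $N$ weighted particles are worth $N^{1+2\sigma}$ unweighted samples, and the Monte Carlo rate is attainable exactly when $\sigma\ge(\sqrt5-1)/8$. When each agent may run any adaptive algorithm with $N$ density evaluations and private randomness, the minimax error of one-shot fusion is of order $N^{-\min\{4\sigma,\,1/2+\sigma\}}$. The barrier $N^{-4\sigma}$ also applies to arbitrary $N$-bit messages, whereas agents that share a random seed attain $N^{-1/2-\sigma}$ with $N$ evaluations. The minimax orders hold for every $s>0$ and every fixed number of agents, without logarithmic factors. Under a tail condition, the upper bound for importance samples extends to densities on $\mathbb R^d$ that may vanish.**

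***Index Terms*—Information fusion, importance sampling, minimax rates, control variates, communication complexity.**

## I. Introduction

Distributed inference often ends with the merging of local posterior densities. Geometric-average fusion (GAF) merges them into a normalized product of powers. For Gaussian densities this is covariance intersection [2], and the general rule is surveyed in [3]. Outside parametric families, each agent usually describes its density by weighted particles. The particles of different agents lie at different locations, so the product cannot be evaluated at any of them.

Particle methods for GAF have used mixture fitting [4] and kernel smoothing [5]. Saucan, Elvira, Varshney, and Win [1] introduced a family of such methods based on importance sampling (IS) and proved their consistency. Their analysis gives no rate. It leaves open how many particles fusion requires, whether a different method could do much better, and what is lost when the agents keep their proposals private.

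The same product problem occurs in parallel Bayesian computation, where kernel estimates [6] and Gaussian-process interpolation of density values [7] have been used. The recent method of [8] uses unweighted samples and has root mean squared error of order $N^{-2/(4+d')}$, where $d'$ is the dimension of a discrepancy variable.

The closest optimality results concern two other observation models. From *unweighted* samples, smooth integral functionals of a density have minimax rate $N^{-\min\{1/2,\,4s/(4s+d)\}}$ [9]–[12]. For Chernoff-type integrals of two densities, [13] proves this lower bound and attains it when $s>d/4$. From *exact values of the whole integrand*, the optimal rate is $N^{-1/2-s/d}$ [14]. Particle fusion fits neither model, because every factor is observed exactly but on its own set of points.

In this work, we determine the minimax rates of one-shot fusion for Hölder densities that are bounded away from zero on a cube.

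1. *Importance samples:* we construct a fusion method and prove that neither another method nor another advance choice of proposals has a better rate.
2. *Arbitrary independent agents:* we find the optimal rate over all local algorithms that use $N$ density evaluations and private randomness. Its exponent is at most $4s/d$, so the deterioration with dimension cannot be repaired by a better local sampler.
3. *Privacy and coordination:* comparison with the two classical rates gives the cost of withholding proposals that are as rough as the densities, and the gain from a shared seed.

To our knowledge, the rates in the first two items are new.

Several tools are borrowed. Control variates built from an approximation go back to [14]; see [15], [16] for random points and [17] for multilevel sampling. Truncated products of projections follow [11], [12], and cellwise mixtures in lower bounds follow [10], [18]. The bound for arbitrary agents uses the communication complexity of equality testing [19]–[21]. The value of shared randomness in other inference problems is shown in [22]. The main additional idea is a multiscale random mask. It makes exact density values at random points behave like noisy observations, for any proposals, at a noise level that the upper bound matches.

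Sections II–IV give the notation, the models, and the objective. Section V constructs the methods, Section VI states the results, and Section VII discusses their use. All proofs are in the Appendix.

## II. Notation

Let $D=[0,1)^d$ and let $\lambda$ be Lebesgue measure. For a signed measure $\Lambda$ we write $\Lambda(g)=\int g\,d\Lambda$, and a function is identified with the measure having it as density. The Dirac measure at $x$ is $\delta_x$. Expectation and variance are $\mathbb E$ and $\mathbb V$. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is subadditive over products, and the total variation distance is at most $H$.

Fix $s>0$ and put $\ell=\lceil s\rceil-1$ and $\sigma=s/d$. The Hölder norm on $D$ is
$$\|f\|_s=\max_{|\beta|\le\ell}\|\partial^\beta f\|_\infty+\max_{|\beta|=\ell}\sup_{x\ne y}\frac{|\partial^\beta f(x)-\partial^\beta f(y)|}{\|x-y\|^{s-\ell}}.$$
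The same norm on $z+D$ is $\|f\|_{s,z}$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $s$, $d$, and the parameters $M$, $(c_m)$, $L$ introduced below.

A cube of *level* $j$ is a half-open dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection in $L^2(D)$ onto functions that are polynomials of degree at most $\ell$ on each level-$j$ cube. Its kernel is $O(2^{jd})$ and vanishes unless both arguments lie in the same cube. Through this kernel, $\Pi_j$ also acts on signed measures.

Let $\kappa$ be the dimension of the space of polynomials of degree at most $\ell$, and fix $\kappa$ unisolvent nodes in the interior of $D$. Surround them by disjoint cubes $O_1,\dots,O_\kappa\subset D$, so small that interpolation at any choice of one point per cube has a uniformly bounded Lebesgue constant. Let $I_j$ denote interpolation at the rescaled nodes on every level-$j$ cube. Taylor's theorem gives
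$$\|f-\Pi_jf\|_\infty+\|f-I_jf\|_\infty\lesssim2^{-js}\|f\|_s.\tag{1}$$
The same bound holds on a level-$j$ cube for interpolation at any points chosen from its rescaled copies of $O_1,\dots,O_\kappa$.

## III. System Model

There are $M\ge2$ agents with densities $p_1,\dots,p_M$ and fixed exponents $c_m>0$. Put $f_m=p_m^{c_m}$. The fused distribution is
$$F_{\rm G}(\varphi)=\frac1Z\int\varphi\prod_{m=1}^Mf_m\,d\lambda,\qquad Z=\int\prod_{m=1}^Mf_m\,d\lambda.\tag{2}$$
GAF corresponds to $\sum_mc_m=1$. This constraint is not needed, so products of subposteriors ($c_m=1$) are included.

Communication is one-shot: each agent sends one message to the fusion center and receives none. In IS, agent $m$ draws $N$ i.i.d. particles $x_m^{(i)}$ from a proposal $q_m$, independently of the other agents. It sends them with the weights $w_m^{(i)}=p_m(x_m^{(i)})/q_m(x_m^{(i)})$. We consider four models.

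- **M1** *IS with undisclosed proposals.* The center receives only the weighted particles.
- **M2** *IS with disclosed proposals.* The proposals are chosen as part of the method and are known to the center, which therefore observes the pairs $(x_m^{(i)},p_m(x_m^{(i)}))$. In this form, any proposal distributions $Q_m$ are allowed, including singular ones. They may depend on $N$ but not on the unknown densities.
- **M3** *Independent adaptive agents.* Each agent has a private random seed, and the seeds are independent. Agent $m$ evaluates $p_m$ at $N$ points, each chosen from its seed and its earlier values. It sends the seed and all the values.
- **M4** *Coordinated agents.* This is M3 with an additional seed shared by all agents.

Model M2 is a special case of M3, and M3 is a special case of M4. Model M3 contains adaptive IS, Markov chain, and quasi-Monte Carlo samplers that access $p_m$ through $N$ evaluations. The center may randomize in every model.

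## IV. Objective Statement

Fix $L\ge2$, and let $\mathcal H$ be the set of probability densities on $D$ with $1/2\le p\le2$ and $\|p\|_s\le L$. On this class, $\|f_m\|_s\lesssim1$ and $Z\asymp1$.

The center is given a measurable test function $\varphi$ and returns an estimate $\hat\varphi$. For model M$k$, define
$$R_k(N)=\inf_{\text{methods}}\ \sup_{p_1,\dots,p_M\in\mathcal H}\ \sup_{|\varphi|\le1}\ \big(\mathbb E|\hat\varphi-F_{\rm G}(\varphi)|^2\big)^{1/2}.\tag{3}$$
In M1, the supremum also runs over the unknown proposals $q_m\in\mathcal H$. Our objective is the order of $R_k(N)$. The answer involves the exponents in Table I.

**TABLE I.** Minimax exponents, $R_k(N)\asymp N^{-\alpha_k}$

| Model | Exponent | $\alpha_k\ge1/2$ if and only if |
|---|---|---|
| M1 | $\alpha_1=\min\{\frac12,\frac{4\sigma}{1+4\sigma}\}$ | $\sigma\ge1/4$ |
| M2 | $\alpha_2=(1+2\sigma)\alpha_1$ | $\sigma\ge(\sqrt5-1)/8$ |
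| M3 | $\alpha_3=\min\{4\sigma,\frac12+\sigma\}$ | $\sigma\ge1/8$ |
| M4 | $\alpha_4=\frac12+\sigma$ | always |

## V. Fusion Elements and Methods

Each method builds a signed measure $\Gamma$ that approximates $ZF_{\rm G}$ and does not depend on $\varphi$. The estimate $\hat\varphi$ is $\Gamma(\varphi)/\Gamma(1)$ clipped to $[-1,1]$, or zero if $\Gamma(1)\le0$.

### A. Local Sketches

Let $n\ge1$. A random finite signed measure $\Lambda$ on $D$ is an *$n$-sketch of $f$ with constant $A$* if $\|f\|_s\le A$ and, for every bounded measurable $g$,
$$\mathbb E\Lambda(g)=\int gf\,d\lambda,\qquad\mathbb V\Lambda(g)\le A^2\|g\|_2^2/n.\tag{4}$$
For example, the empirical measure of $n$ samples from $p\in\mathcal H$ is an $n$-sketch of $p$.

Suppose instead that $f$ is known at $\nu\ge2$ i.i.d. uniform points $x^{(i)}\in D$. Let $\nu'=\lfloor\nu/2\rfloor$, and let $J$ be the largest integer with $2^{Jd}\le\nu'$. Call a dyadic cube *occupied* if each of its rescaled copies of $O_1,\dots,O_\kappa$ contains one of the first $\nu'$ points.

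For $x\in D$, take the smallest occupied cube of level at most $J$ that contains $x$. Interpolate $f$ at the first point in each of its $\kappa$ copies, and let $\tilde f(x)$ be the value of the interpolant. If there is no such cube, put $\tilde f(x)=0$. Define
$$\Lambda=\tilde f+\frac1{\nu-\nu'}\sum_{i>\nu'}(f-\tilde f)(x^{(i)})\,\delta_{x^{(i)}}.\tag{5}$$
Lemma 2 shows that this is a $\nu^{1+2\sigma}$-sketch.

### B. The Truncated Product

Sketches contain atoms and cannot be multiplied directly. Given independent $n$-sketches $\Lambda_1,\dots,\Lambda_M$, set
$$T=\max\{1,\ n^{(1-4\sigma)/(1+4\sigma)}\}.$$
For $k=0,1,2$, let $j_k$ be the least integer with $2^{j_kd}\ge nT^{k/2}$. Split the identity into
$$\Delta_0=\Pi_{j_0},\quad\Delta_1=\Pi_{j_1}-\Pi_{j_0},\quad\Delta_2=\Pi_{j_2}-\Pi_{j_1},\quad\Delta_3=\mathrm{Id}-\Pi_{j_2}.$$
For a multi-index $\mathbf k$, put $|\mathbf k|=\sum_mk_m$ and $u(\mathbf k)=|\mathbf k|-\max_mk_m$. The fused measure is
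$$\Gamma=\sum_{\mathbf k\in\{0,1,2,3\}^M:\ u(\mathbf k)\le2}\ \prod_{m=1}^M\Delta_{k_m}\Lambda_m.\tag{6}$$
At most one index in each term equals 3. Each term is therefore a signed measure multiplied by bounded functions. Leaving the largest index unrestricted is what removes any smoothness requirement on $\varphi$.

### C. Fusion of Importance Samples on $\mathbb R^d$

Let the proposal densities $q_m$ be known. For $z\in\mathbb Z^d$, put $\underline q_z=\min_m\inf_{z+D}q_m$. The center proceeds as follows.

1. It retains each particle $x\in z+D$ of agent $m$ independently with probability $\underline q_z/q_m(x)$. From the weight $w$, it computes $f_m(x)=(w\,q_m(x))^{c_m}$.
2. It finds the minimum $\nu_z$, over the agents, of the number of retained particles in $z+D$.
3. If $\nu_z\ge2$, it applies (5) to the first $\nu_z$ such particles of each agent. It then forms $\Gamma_z$ on $z+D$ by (6), with $n=\nu_z^{1+2\sigma}$. Otherwise it puts $\Gamma_z=0$.
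4. It returns $\Gamma=\sum_z\Gamma_z$.

### D. A Clustered Design for Independent Agents

In M3, an agent can evaluate its density at clusters of nearby points. Let $\nu=2^{Jd}$ with $J\ge1$. Each agent decomposes its own $f=f_m$ as $\sum_{k=0}^{J+1}\mu_k$, where
$$\mu_0=I_Jf,\qquad\mu_k=(I_{J+k}-I_{J+k-1})f\quad(1\le k\le J),\qquad\mu_{J+1}=f-I_{2J}f.$$
For $1\le k\le J+1$, put $\gamma_k=\min\{k,J+2-k\}$ and $\nu_k=\lceil\nu/\gamma_k^2\rceil$. The agent draws independent uniform cubes $A_{k,i}$ of level $J+k$ and independent uniform points $x^{(i)}$. Its pieces are
$$\Lambda_{m,0}=\mu_0,\qquad\Lambda_{m,k}=\frac{2^{(J+k)d}}{\nu_k}\sum_{i=1}^{\nu_k}\mu_k\mathbb 1_{A_{k,i}}\quad(1\le k\le J),$$
$$\Lambda_{m,J+1}=\frac1{\nu_{J+1}}\sum_{i=1}^{\nu_{J+1}}\mu_{J+1}(x^{(i)})\,\delta_{x^{(i)}}.$$
These require at most $\kappa\nu+2\kappa\sum_k\nu_k\lesssim\nu$ evaluations, so a choice $\nu\asymp N$ respects the budget. The center returns
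$$\Gamma=\sum_{\mathbf k\in\{0,\dots,J+1\}^M:\ u(\mathbf k)\le J}\ \prod_{m=1}^M\Lambda_{m,k_m}.\tag{7}$$

## VI. Convergence Results

The first result concerns densities on $\mathbb R^d$ and uses two assumptions.

- **A.1** $Z>0$, and $\|f_m\|_{s,z}<\infty$ for all $m$ and $z$.
- **A.2** $S=\sum_zL_z\,\underline q_z^{-\alpha_2}<\infty$, where $L_z=\prod_m\|f_m\|_{s,z}$ and terms with $L_z=0$ are omitted.

**Theorem VI.1 (Fusion of importance samples).** *Under A.1 and A.2, the method of Section V-C satisfies, for all $N\ge1$ and all measurable $\varphi$ with $|\varphi|\le1$,*
$$\big(\mathbb E|\Gamma(\varphi)-ZF_{\rm G}(\varphi)|^2\big)^{1/2}\le CSN^{-\alpha_2},\qquad\big(\mathbb E|\hat\varphi-F_{\rm G}(\varphi)|^2\big)^{1/2}\le\frac{8CS}{Z}N^{-\alpha_2}.$$
*The constant $C$ depends only on $s$, $d$, and $M$.* □

The remaining results concern the class $\mathcal H$. They hold for all $s>0$, $d\ge1$, $M\ge2$, and all sufficiently large $N$.

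**Theorem VI.2 (Optimal rate for importance samples).** *In model M2,*
$$R_2(N)\asymp\begin{cases}N^{-4\sigma(1+2\sigma)/(1+4\sigma)},&\sigma<1/4,\\ N^{-1/2-\sigma},&\sigma\ge1/4.\end{cases}$$
*The method of Section V-C with uniform proposals attains this order.* □

**Theorem VI.3 (Optimal rate for independent agents).** *In model M3,*
$$R_3(N)\asymp N^{-\min\{4\sigma,\ 1/2+\sigma\}},$$
*and (7) attains this order. A lower bound of order $N^{-4\sigma}$ also holds if each agent knows its density completely, has only private randomness, and sends an arbitrary message of $N$ bits.* □

The two outer rows of Table I are versions of the classical results in [9]–[14]. We include short proofs so that all four rates refer to the same risk.

**Proposition VI.4 (Benchmarks).** *$R_1(N)\asymp N^{-\alpha_1}$ and $R_4(N)\asymp N^{-\alpha_4}$. The lower bound for M1 holds already when $q_m=p_m$, that is, for unweighted samples.* □

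*Remark 1:* All the lower bounds hold for one fixed smooth test function, even if the agents know it. □

*Remark 2:* The results give $R_2(N)\asymp R_1(\lceil N^{1+2\sigma}\rceil)$. This is the sense in which $N$ weighted particles are worth $N^{1+2\sigma}$ unweighted ones. The P3 methods of [1] never use the proposals, so they are subject to the M1 bound. Their privacy has a polynomial cost in the worst case over proposals in $\mathcal H$. □

*Remark 3:* For $\sigma\ge1/4$, independent importance samples match the rate of adaptive and coordinated agents. For $\sigma<1/4$, no advance choice of proposals matches the clustered design. For $\sigma<1/6$, no independent agents match coordinated ones. □

## VII. Implementation Aspects and Examples

### A. Implementation Aspects

The measure of Section V-C consists of a piecewise polynomial density and at most $MN$ atoms. Integrating $\varphi$ against it needs no further information from the agents. It is linear in each $f_m$, so $\hat\varphi$ is unchanged when an agent knows its density only up to a constant.

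The methods need $s$ but not the Hölder norms. The fused measure may have negative parts. We do not optimize computation at the center, and the constants may grow quickly with $d$ and $M$.

### B. Examples

In the Gaussian experiment of [1], the fused density has precision $3/5$ and the smaller proposal variance is $4.2$. Hence $L_z\le e^{-0.3z^2+O(1+|z|)}$ and $\underline q_z\ge e^{-z^2/8.4-O(1+|z|)}$, so A.2 holds whenever $\alpha_2<2.52$. With $s=2$, Theorem VI.1 gives error $O(N^{-5/2})$ from the same particles. In the Laplace experiment of [1], A.2 holds for $s=1$ because $1.5/4.2<3/4$, and the error is $O(N^{-3/2})$.

For Lipschitz densities in $\mathcal H$, the rate $N^{-1/2}$ is attainable exactly up to dimension 4 in M1, dimension 6 in M2, and dimension 8 in M3. At $d=20$, the four exponents are $1/6$, $11/60$, $1/5$, and $11/20$.

## VIII. Conclusion

We determined the minimax rates of one-shot fusion for Hölder densities bounded away from zero on a cube. With disclosed proposals, importance weights raise the effective sample size from $N$ to $N^{1+2s/d}$. In high dimension, the limiting factor is the independence of the agents: no local algorithm with $N$ evaluations and private randomness improves on $N^{-4s/d}$. A shared seed removes this barrier.

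## Appendix: Proofs of Theorems

### A. Lemmas for the Upper Bounds

For $|\varphi|\le1$, the normalization in Section V satisfies
$$|\hat\varphi-F_{\rm G}(\varphi)|\le\frac4Z\Big(|\Gamma(\varphi)-ZF_{\rm G}(\varphi)|+|\Gamma(1)-Z|\Big).\tag{8}$$
Indeed, if $\Gamma(1)<Z/2$, the right side is at least 2. Otherwise the left side is at most $2|\Gamma(\varphi)-F_{\rm G}(\varphi)\Gamma(1)|/Z$. It therefore suffices to bound the error of $\Gamma(\varphi)$.

**Lemma 1.** *Let $\Lambda_1$ be a random finite signed measure and $\Lambda_2,\dots,\Lambda_M$ random bounded functions on $D$, all independent. Suppose that, for all bounded measurable $g$,*
$$\mathbb E\Lambda_m(g)=\int g\mu_m\,d\lambda,\qquad\|\mu_m\|_\infty\le B_m,\qquad\mathbb V\Lambda_m(g)\le V_m\|g\|_2^2.$$
*Suppose also that $\sup_x\mathbb E\Lambda_m(x)^2\le W_m$ for $m\ge2$. If $|\varphi|\le1$, then $Y=\Lambda_1(\varphi\prod_{m\ge2}\Lambda_m)$ has mean $\int\varphi\prod_m\mu_m\,d\lambda$, and*
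$$\mathbb VY\le\sum_mV_m\prod_{i<m}B_i^2\prod_{i>m}W_i.$$

*Proof:* Put $g_m=\varphi\prod_{i<m}\mu_i\prod_{i>m}\Lambda_i$. Telescoping gives
$$Y-\int\varphi\prod_m\mu_m\,d\lambda=\sum_m\Big(\Lambda_m(g_m)-\int g_m\mu_m\,d\lambda\Big).$$
The $m$th summand depends only on $(\Lambda_i)_{i\ge m}$ and is centered given $(\Lambda_i)_{i>m}$. The summands are thus orthogonal. The $m$th has second moment at most $V_m\mathbb E\|g_m\|_2^2$, and independence gives the claim. ⊠

**Lemma 2.** *The measure (5) is a $\nu^{1+2\sigma}$-sketch of $f$ with constant $C(s,d)\|f\|_s$.*

*Proof:* By linearity, assume $\|f\|_s=1$. A cube of level $j\le J$ is unoccupied with probability at most $\kappa\exp(-c2^{(J-j)d})$, for some $c>0$.

If level $j$ is used at $x$, the error there is $O(2^{-js})$. If moreover $j<J$, the level-$(j+1)$ cube containing $x$ is unoccupied. If no level is used, the error is at most 1 and $D$ is unoccupied. Therefore
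$$\mathbb E|f(x)-\tilde f(x)|^2\lesssim2^{-2Js}+\sum_{j=0}^J2^{-2js}e^{-c2^{(J-j)d}}\lesssim2^{-2Js}\lesssim\nu^{-2\sigma}.$$
Given the first $\nu'$ points, $\Lambda(g)$ has mean $\int gf\,d\lambda$ and variance at most $(2/\nu)\int g^2(f-\tilde f)^2d\lambda$. Taking expectations proves (4). ⊠

**Lemma 3.** *Let $M\ge1$, and let $\Lambda_m$ be independent $n$-sketches of functions $f_m$ with constants $A_m$. For $|\varphi|\le1$, the measure (6) satisfies*
$$\Big(\mathbb E\Big|\Gamma(\varphi)-\int\varphi\prod_mf_m\,d\lambda\Big|^2\Big)^{1/2}\le C(s,d,M)\,n^{-\alpha_1}\prod_mA_m.$$

*Proof:* Assume $A_m=1$, and note that $1\le T\le n$. By (1),
$$\|\Delta_0f_m\|_\infty\lesssim1,\qquad\|\Delta_kf_m\|_\infty\lesssim(nT^{(k-1)/2})^{-\sigma}\quad(k=1,2,3).\tag{9}$$
Each $\Delta_k$ is an orthogonal projection, and $(\Delta_k\Lambda_m)(g)=\Lambda_m(\Delta_kg)$. Hence $\Delta_k\Lambda_m$ has mean $\Delta_kf_m$ and satisfies the variance hypothesis of Lemma 1 with $V=1/n$. For $k\le2$, applying (4) to the kernel of $\Delta_k$ gives
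$$\mathbb E(\Delta_k\Lambda_m)(x)^2\lesssim1+2^{j_kd}/n\lesssim T^{k/2}.$$
Apply Lemma 1 to a term of (6), placing a largest index first. Its variance is $O(T^{u(\mathbf k)/2}/n)=O(T/n)$.

The bias is at most the sum of $\prod_m\|\Delta_{k_m}f_m\|_\infty$ over the indices with $u(\mathbf k)\ge3$. When sorted in decreasing order, such an index dominates $(3,3)$, $(2,2,1)$, or $(1,1,1,1)$ in its leading entries. By (9), the product is respectively of order at most
$$(nT)^{-2\sigma},\qquad n^{-3\sigma}T^{-\sigma},\qquad n^{-4\sigma}.$$
Each is at most $(nT)^{-2\sigma}$, since $T\le n$.

There are at most $4^M$ terms, so the error is $O(\sqrt{T/n}+(nT)^{-2\sigma})$. For $\sigma<1/4$, both summands equal $n^{-4\sigma/(1+4\sigma)}$. For $\sigma\ge1/4$, both are at most $n^{-1/2}$. ⊠

### B. Proof of Theorem VI.1

If $L_z=0$, then $\Gamma_z$ and $\prod_mf_m$ both vanish on $z+D$. Fix any other $z$.

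The number $\nu_{m,z}$ of retained particles of agent $m$ in $z+D$ is binomial with parameters $(N,\underline q_z)$. Given these numbers, the retained particles are independent and uniform on $z+D$. By Lemmas 2 and 3, the conditional mean squared error of $\Gamma_z(\varphi)$ is $O(L_z^2(1+\nu_z)^{-2\alpha_2})$. This also holds when $\nu_z<2$, because the integral over $z+D$ is at most $L_z$ in absolute value.

Chernoff's bound gives
$$\mathbb E(1+\nu_z)^{-2\alpha_2}\le\sum_m\mathbb E(1+\nu_{m,z})^{-2\alpha_2}\le M\Big[(N\underline q_z/2)^{-2\alpha_2}+e^{-N\underline q_z/8}\Big]\lesssim(N\underline q_z)^{-2\alpha_2}.$$
Summing over $z$ by Minkowski's inequality proves the first claim. The second follows from (8). ⊠

### C. Lemmas for the Lower Bounds

Let $U=[1/8,1/4)^d$ and $U'=U+(1/2,\dots,1/2)$. Fix a smooth $\varphi_0:D\to[0,1]$ that equals 1 on $[0,3/8]^d$ and 0 on $U'$. Throughout, $p_m=1$ for $m\ge3$.

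If $p_1=p_2=1$ outside $[0,3/8]^d$, then
$$F_{\rm G}(\varphi_0)=1-Z^{-1}\int(1-\varphi_0)\,d\lambda.\tag{10}$$
Since $Z$ lies in a fixed compact subinterval of $(0,\infty)$, this relation is bi-Lipschitz. For such densities, it suffices to bound the error of estimating $Z$ from below.

Fix two smooth functions with integral zero:

- $\psi\ne0$ is supported in $(0,1)^d$ and satisfies $|\psi|\le1$;
- $\chi$ is supported in $(-1,2)^d$ and equals 1 on $D$.

For a dyadic cube $A=x_A+2^{-j}D$, put $\psi_A(x)=\psi(2^j(x-x_A))$, and define $\chi_A$ likewise. The function $\chi_A$ is supported in the concentric triple $A^*$ of $A$. If $A\subset U$, then $A^*\subset[0,3/8]^d$. By bounded overlap, a sum of level-$j$ bumps with coefficients in $[-1,1]$ has supremum $O(1)$ and Hölder norm $O(2^{js})$. Consequently, a sufficiently small fixed $\eta>0$ keeps all the densities below in $\mathcal H$.

Let $G(y_1,y_2)=(1+y_1)^{c_1}(1+y_2)^{c_2}$. Its Taylor polynomial of order two at the origin is
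$$1+c_1y_1+c_2y_2+\tbinom{c_1}2y_1^2+\tbinom{c_2}2y_2^2+c_1c_2\,y_1y_2.\tag{11}$$

**Lemma 4.** *In M4, the worst-case root mean squared error for $\varphi_0$ is $\gtrsim N^{-1/2-\sigma}$.*

*Proof:* This is the argument of [14]. Choose $j$ so that $U$ contains $K$ level-$j$ cubes, with $2N\le K\lesssim N$, and put $b=\eta2^{-js}$. Let $A'\subset U'$ be the translate of $A\subset U$. With independent uniform signs $\theta_A$, take
$$p_1=1+b\sum_{A\subset U}\theta_A(\psi_A^2-\psi_{A'}^2),\qquad p_2=1.$$
By symmetry, $Z$ does not depend on the signs. Moreover, $ZF_{\rm G}(\varphi_0)$ equals a constant plus $\tau\sum_A\theta_A$, where
$$\tau=\tfrac12\int\big[(1+b\psi_A^2)^{c_1}-(1-b\psi_A^2)^{c_1}\big]d\lambda\asymp b/K.$$
Each evaluation involves at most one sign. Given the seeds and the queried signs, at least $N$ signs remain independent and uniform. The posterior standard deviation is thus $\gtrsim\tau\sqrt N\asymp N^{-1/2-\sigma}$. ⊠

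**Lemma 5.** *For probability measures $P_1^\pm$ and $P_2^\pm$, let*
$$P^\pm=\tfrac12\big(P_1^+\otimes P_2^\pm+P_1^-\otimes P_2^\mp\big).$$
*Then $H^2(P^+,P^-)\le2H^2(P_1^+,P_1^-)\,H^2(P_2^+,P_2^-)$.*

*Proof:* The quantity $\mathbb D(P,P')=\int(dP-dP')^2/(dP+dP')$ satisfies $H^2\le\mathbb D\le2H^2$. Since
$$P^+\pm P^-=\tfrac12(P_1^+\pm P_1^-)\otimes(P_2^+\pm P_2^-),$$
we have $\mathbb D(P^+,P^-)=\frac12\mathbb D(P_1^+,P_1^-)\,\mathbb D(P_2^+,P_2^-)$. ⊠

### D. Proof of Theorem VI.2

Theorem VI.1 with uniform proposals gives the upper bound. Lemma 4 gives the lower bound when $\sigma\ge1/4$. Assume from now on that $\sigma<1/4$, and fix arbitrary proposals $Q_1,Q_2$. No constant below depends on them.

Let $J$ and $J_*$ be the least integers with
$$2^{Jd}\ge N,\qquad2^{J_*d}\ge N^{(2+4\sigma)/(1+4\sigma)},$$
and put $v=2^{-J_*d}$. Then
$$Nv\to0,\qquad N^{2+4\sigma}v^{1+4\sigma}\le1,\qquad v^{2\sigma}\asymp N^{-\alpha_2}.\tag{12}$$

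*Step 1: Cells on which the proposals do not concentrate.* Let $C_0=4\cdot72^d$. Call a dyadic cube $B\subset U$ with level in $[J,J_*]$ *heavy* if $(Q_1+Q_2)(B^*)>C_0\lambda(B)$.

By the Vitali covering lemma, there are heavy cubes $B_i$ with disjoint $B_i^*$ such that the triples of the $B_i^*$ cover all heavy cubes. The union of the heavy cubes therefore has measure at most
$$9^d\sum_i\lambda(B_i)\le2\cdot9^d/C_0=\lambda(U)/2.$$
Call a level-$J_*$ cube in $U$ a *good cell* if it lies in no heavy cube. Good cells cover at least half of $U$.

*Step 2: The two priors.* Fix $t\in(s,d/2)$ and a constant $\varepsilon\in(0,1)$, to be chosen later. Put
$$a_j=\eta2^{-Js}2^{-(j-J)t},\qquad b=\varepsilon\eta v^\sigma.$$
Let $\theta_A$ be independent uniform signs. Independently, let $\xi_{m,B}$ be i.i.d. with density $\cos^2(\pi y/2)$ on $[-1,1]$. Define a signal and two masks by
$$\Psi=b\sum_{A\text{ good}}\theta_A\psi_A,\qquad\Xi_m=\sum_{j=J}^{J_*}a_j\sum_{B\subset U\text{ of level }j}\xi_{m,B}\chi_B.$$
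Under hypothesis $\pm$, let
$$p_1=1+\Xi_1+\Psi,\qquad p_2=1+\Xi_2\pm\Psi.$$
These functions integrate to one. Since $t>s$, we have $\|\Xi_m\|_s\lesssim\sum_ja_j2^{js}\lesssim\eta$, so they belong to $\mathcal H$. Also, $\|\Xi_m\|_\infty\lesssim a_J\to0$.

*Step 3: The priors separate $Z$.* Expand $Z=\int G(\Xi_1+\Psi,\Xi_2\pm\Psi)\,d\lambda$ in $\Psi$. By (11),
$$Z=Z_0+Z_1^\pm+\Big[\tbinom{c_1}2+\tbinom{c_2}2\pm c_1c_2\Big]\|\Psi\|_2^2+O(a_Jb^2+b^3),$$
where
$$Z_0=\int G(\Xi_1,\Xi_2)\,d\lambda,\qquad Z_1^\pm=\int\Psi\,(\partial_1G\pm\partial_2G)(\Xi_1,\Xi_2)\,d\lambda.$$
The quantity $\|\Psi\|_2^2$ is deterministic, and it is of order $b^2$ by Step 1.

The law of $Z_0$ is the same under both hypotheses. Changing one level-$j$ coefficient changes $Z_0$ by $O(a_j2^{-jd})$. The Efron–Stein inequality gives
$$\mathbb VZ_0\lesssim\sum_ja_j^22^{-jd}\lesssim N^{-1-2\sigma}=o(b^4),$$
because $\alpha_2<1/2+\sigma$. Given the masks, $Z_1^\pm$ is centered and has variance $O(b^2v)=o(b^4)$. Hence, for a deterministic $z_N$,
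$$Z=z_N\pm e_N+o_{\mathbb P}(e_N),\qquad e_N=c_1c_2\|\Psi\|_2^2\asymp\varepsilon^2N^{-\alpha_2}.\tag{13}$$

*Step 4: The mask acts as independent noise.* Consider a particle $x$ of agent $m\in\{1,2\}$ in a good cell, and let $B_j(x)$ be the level-$j$ cube containing it. Let $j(x)$ be the least $j\in[J,J_*]$ for which $B_j(x)^*$ contains no other particle of that agent. Put $j(x)=\infty$ if there is none.

When $j(x)<\infty$, call $\xi_{m,B_{j(x)}(x)}$ the *private coefficient* of $x$. It enters $p_m(x)$ with multiplier $a_{j(x)}$ and enters no other observed value. Distinct particles have distinct private coefficients.

Reveal to the center all particle locations and all mask coefficients that are not private. The locations are independent of $(\theta,\xi)$, because the proposals do not depend on the densities. The revealed data therefore have the same law under both hypotheses. Given these data, the signs and the private coefficients retain their product law.

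After known terms are subtracted, particles outside good cells carry no information. A particle $x$ in a good cell $A$ yields
$$\theta_{m,A}\,b\,\psi_A(x)+a_{j(x)}\xi,$$
where $\theta_{1,A}=\theta_A$, $\theta_{2,A}=\pm\theta_A$, and $\xi$ is its private coefficient. The noise term is absent if $j(x)=\infty$. These observations are conditionally independent across cells.

*Step 5: The priors cannot be distinguished.* Let $h_{m,A}$ be the squared Hellinger distance between the conditional laws of agent $m$'s observations in $A$ for $\theta_{m,A}=1$ and $\theta_{m,A}=-1$. It depends only on that agent's locations.

The square root of the density of $\xi$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. A shift by $y$ therefore has squared Hellinger distance at most $\pi^2y^2/4$. It follows that $h_{m,A}\le\sum_{x\in A}\rho(x)$, where the sum runs over the agent's particles and
$$\rho(x)=\begin{cases}\pi^2b^2/a_{j(x)}^2,&j(x)<\infty,\\2,&j(x)=\infty.\end{cases}$$

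Given a particle $x$ in a good cell, none of the cubes $B_j(x)$ is heavy. A union bound over the other particles gives
$$\mathbb P\{j(x)>j\mid x\}\le C_0N2^{-jd}\le C_02^{-(j-J)d},\qquad J\le j\le J_*.$$
Since $2t<d$,
$$\mathbb E\{\rho(x)\mid x\}\lesssim\frac{b^2}{a_J^2}\sum_{i\ge0}2^{i(2t-d)}+Nv\lesssim\varepsilon^2(Nv)^{2\sigma}.$$
The last step holds for large $N$, because $Nv\to0$ and $2\sigma<1$. As $Q_m(A)\le C_0v$, we obtain $\mathbb Eh_{m,A}\lesssim\varepsilon^2(Nv)^{1+2\sigma}$.

Apply Lemma 5 in each good cell, and use subadditivity and the independence of the two agents' locations. The squared Hellinger distance between the laws of all the data under the two hypotheses is at most
$$2\sum_{A\text{ good}}\mathbb Eh_{1,A}\,\mathbb Eh_{2,A}\lesssim\varepsilon^4v^{-1}(Nv)^{2+4\sigma}\le\varepsilon^4,$$
by (12). The implied constant does not depend on $\varepsilon$. Choose $\varepsilon$ so that the total variation distance is at most $1/4$. The two error probabilities of any test then sum to at least $3/4$.

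Let $\hat Z$ have worst-case mean squared error $r^2$. By (13) and Markov's inequality, comparing $\hat Z$ with $z_N$ gives a test whose error probabilities sum to at most $o(1)+8r^2/e_N^2$. Hence $r\gtrsim e_N$, and (10) completes the proof. ⊠

### E. Proof of Theorem VI.3

*Upper bound.* For $k\ge1$, put $B_k=\nu^{-\sigma}2^{-ks}$. The piece $\Lambda_{m,k}$ has mean $\mu_k$, and $\|\mu_k\|_\infty\lesssim B_k$ by (1). For $1\le k\le J$, the Cauchy–Schwarz inequality on each cube gives
$$\mathbb V\Lambda_{m,k}(g)\le\frac{2^{(J+k)d}}{\nu_k}\sum_{A\text{ of level }J+k}\Big(\int_A\mu_kg\,d\lambda\Big)^2\lesssim\frac{B_k^2\gamma_k^2}{\nu}\|g\|_2^2.$$
The final bound also holds for $k=J+1$. For $1\le k\le J$, we have in addition
$$\mathbb E\Lambda_{m,k}(x)^2\lesssim B_k^2\big(1+2^{(J+k)d}/\nu_k\big)\lesssim B_k^2\gamma_k^22^{kd}.$$
The piece $\Lambda_{m,0}$ is deterministic and bounded.

Consider a term of (7) with $r\ge1$ nonzero indices, and write $u=u(\mathbf k)$. Lemma 1, with a largest index first, bounds its standard deviation by a constant times
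$$\nu^{-1/2-r\sigma}\,2^{-s|\mathbf k|+du/2}\prod_{m:\,k_m>0}\gamma_{k_m}.\tag{14}$$
We sum (14) in three cases.

- If $r=1$, the sum is $\lesssim\nu^{-1/2-\sigma}\sum_kk2^{-ks}\lesssim\nu^{-1/2-\sigma}$.

- If $r=2$ and $\sigma<1/4$, the smaller nonzero index is $u$, and both factors $\gamma$ are at most $J+2-u$. Summing first over the larger index gives a bound of order
$$\nu^{-1/2-2\sigma}\sum_{u=1}^J(J+2-u)^22^{u(d/2-2s)}\lesssim\nu^{-4\sigma}.$$

- Otherwise, use $|\mathbf k|\ge ur/(r-1)$ and $0\le u\le J$. Then (14) is at most
$$(J+2)^M\max\big\{\nu^{-1/2-r\sigma},\ \nu^{-\sigma r^2/(r-1)}\big\}.$$
Both decay exponents strictly exceed $\alpha_3$. Indeed, $r^2/(r-1)\ge9/2$ when $r\ge3$, and $4\sigma>1/2+\sigma$ when $\sigma\ge1/4$. There are at most $(J+2)^M$ terms, so their sum is $O(\nu^{-\alpha_3})$.

For the bias, an omitted index has $u>J$ and contributes $O(\nu^{-r\sigma}2^{-s|\mathbf k|})$. If $r=2$, both nonzero entries equal $J+1$. There are $O(1)$ such indices, each contributing $O(\nu^{-4\sigma})$. Those with $r\ge3$ contribute $O((J+2)^M\nu^{-9\sigma/2})$ in total. With (8), this proves $R_3(N)\lesssim N^{-\alpha_3}$.

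*Lower bound.* By Lemma 4, only the bound $N^{-4\sigma}$ remains. Let $C_1$ be a large constant. Choose $j$ so that the number $K$ of level-$j$ cubes in $U$ lies in $[C_1N^2,2^dC_1N^2]$. Put $b=\eta2^{-js}$ and
$$p_\theta=1+b\sum_{A\subset U}\theta_A\psi_A,\qquad\theta\in\{-1,1\}^K.$$

Let $\Theta$ be a maximal set of sign vectors whose pairwise inner products are at most $K/2$. By Hoeffding's inequality, each vector excludes at most a fraction $e^{-K/8}$ of all vectors. Hence $\log\#\Theta\ge K/8$.

For $(p_1,p_2)=(p_\theta,p_{\theta'})$, the expansion (11) gives
$$Z=z_N'+c_1c_2\lambda(U)\|\psi\|_2^2\,b^2\,\frac{\langle\theta,\theta'\rangle}K+O(b^3),$$
where $z_N'$ does not depend on the signs. Suppose that $Z$ can be estimated with worst-case root mean squared error $cb^2$, for a sufficiently small $c>0$. Thresholding then decides whether $\theta=\theta'$, with error probability at most $1/16$ on every pair in $\Theta^2$. We rule this out by the arguments of [19], [21].

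An evaluation of $p_\theta$ is determined by its location and one sign. By induction on the evaluations, an agent's message is determined by its seed and a string of $N$ bits. The same is true in the $N$-bit model.

There are at most $4^K$ input pairs. By Hoeffding's inequality and a union bound, one agent's seed distribution can be replaced by the uniform distribution on a fixed list of $O(K)$ seeds, changing every acceptance probability by at most $1/8$. Do this for agents 1 and 2 in turn, which is possible because their seeds are independent. Each now has at most $O(K2^N)$ possible messages. The other agents have fixed inputs and can be absorbed into the center.

For each $\theta\in\Theta$, sample $O(N+\log K)$ independent messages of agent 1. Apply Hoeffding's inequality again, with a union bound over the messages of agent 2. Some such list has an average acceptance probability within $1/8$ of the true one against every message of agent 2.

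The accumulated error is at most $1/16+3/8<1/2$. The list therefore determines $\theta$: it is the only input of agent 2 for which the list is accepted with average probability above $1/2$. Counting lists gives
$$K/8\le\log\#\Theta\le C(N+\log K)^2$$
with an absolute constant $C$. This is false for large $C_1$ and $N$. Thus the error is $\gtrsim b^2\asymp N^{-4\sigma}$, and (10) completes the proof. ⊠

### F. Proof of Proposition VI.4

*Model M4.* The agents evaluate their densities at the same $N$ uniform points. The center applies (5) to $\prod_mf_m$. Lemma 2 and (8) give the upper bound, and Lemma 4 gives the lower bound.

*Upper bound in M1.* Split each agent's particles into four blocks of size $n=\lfloor N/4\rfloor$. Since $p_m^2/q_m\le8$, the measure $n^{-1}\sum_iw_m^{(i)}\delta_{x_m^{(i)}}$ of each block is an $n$-sketch of $p_m$ with constant $O(1)$.

Apply $\Pi_j$ to the first block, with $2^{jd}\asymp N^{1/(1+2\sigma)}$, and clip the result to $[1/2,2]$ to obtain $\tilde p_m$. By (1) and Rosenthal's inequality,
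$$\sup_x\mathbb E|\tilde p_m(x)-p_m(x)|^8\lesssim2^{-8js}+(2^{jd}/N)^4\lesssim N^{-8\sigma/(1+2\sigma)}.$$
Replace $\prod_mp_m(x)^{c_m}$ by its third-order Taylor polynomial about $(\tilde p_m(x))_m$. The integrated remainder has root mean square $O(N^{-4\sigma/(1+2\sigma)})$, which is $O(N^{-\alpha_1})$.

Given the first blocks, the polynomial is a sum of $O(1)$ products of at most three densities, with known bounded measurable coefficients. The constant term is known. Estimate every other term by Lemma 3, absorbing the coefficient into $\varphi$ and using a different remaining block for each factor. The total error is $O(N^{-\alpha_1})$, and (8) applies.

*Lower bound in M1.* Take $q_m=p_m$, so that all weights equal one. First let $p_2=1$ and $p_1=1\pm\varepsilon N^{-1/2}(\psi_U^2-\psi_{U'}^2)$. The two data laws have squared Hellinger distance $O(\varepsilon^2)$. As in Lemma 4, their values of $F_{\rm G}(\varphi_0)$ differ by order $\varepsilon N^{-1/2}$. This gives $R_1(N)\gtrsim N^{-1/2}$.

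For $\sigma<1/4$, use the priors of Appendix D without masks, with all cells of $U$ declared good and with $v\asymp N^{-2/(1+4\sigma)}$. Step 3 separates $Z$ by order $b^2$. Reveal the cell containing each particle. These data are independent of the signs because $\int\psi\,d\lambda=0$.

Each particle in $A$ contributes $O(b^2)$ to $h_{m,A}$, so $\mathbb Eh_{m,A}\lesssim Nvb^2$. By Lemma 5, the squared Hellinger distance between the hypotheses is $O(v^{-1}(Nvb^2)^2)=O(\varepsilon^4)$. The testing argument of Step 5 gives $R_1(N)\gtrsim N^{-4\sigma/(1+4\sigma)}$. ⊠
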